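# Deterministic Identification over Diffusion Networks with Poisson Reception: Capacity, Secrecy and Shortest Disjoint Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Molecular signals typically travel through branched vessels or among several absorbing cells. We determine the deterministic identification (DI) capacity of such systems in continuous time, with all inter-symbol interference included. We assume finitely many jointly controlled release sites, a peak release rate, a known medium, and Poisson reception with a positive background rate. The logarithm of the largest code of duration $T$ is $(C+o(1))T\ln^3T$, where $C=\frac1{12\pi}\sum_k\ell_k^{-2}$ and the $\ell_k$ are decay rates of the transfer matrix. For networks of tubes that are trees, or have generic lengths or generic cross-sections, $\ell_1+\dots+\ell_k$ is the least total diffusion length of $k$ vertex-disjoint paths from release sites to receivers. The capacity is then computed by a minimum-cost flow. For absorbing spheres in open space, optimal assignments play the same role when they are unique. We also determine the capacity against an eavesdropper with a known channel. It is a difference of two such sums, and it is achieved by on-off keying without keys, feedback or randomization.

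## 1 Introduction

Networks of very small devices are being developed for medical tasks such as reporting a biomarker or releasing a drug at a tumour. A natural way for them to signal is molecular communication (MC), in which messages are carried by diffusing particles. The medium is rarely a single straight link. Vessels branch and merge, and nearby cells compete for the same molecules. Recent channel models therefore describe whole vessel networks with several transmitters and receivers [11, 12].

A device in such a network often needs only to check whether one particular event has been announced. This is the identification problem of Ahlswede and Dueck [2]. With deterministic encoding, $n$ uses of the discrete-time Poisson channel support $2^{Rn\log n}$ messages [3]. Zhao, Miszewski, Deppe and Pierobon [1] connected this theory to Fick's law. They derived the channel gain from one-dimensional diffusion to an absorbing receiver and gave the lower bound $1/4$ on the DI capacity. They left inter-symbol interference (ISI) and the converse open.

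Colomer, Deppe, Boche and Winter have since shown that the memoryless Gaussian and Poisson channels have DI capacity $1/2$ [5, 6], building on galaxy codes [7]. Huffmann and Boche obtained the same value for Gaussian noise with memory [8]. Non-matching bounds are available for Poisson channels with finitely many ISI taps [4]. Inverse Gaussian and Gaussian MIMO channels are studied in [9, 10]. Secure identification has been based on a randomized encoder [13] or on feedback [14]. These works start from a discrete-time channel, and they do not show how the geometry of a medium limits identification.

In this paper, we answer that question with three results.

1. We prove a coding theorem with a strong converse for a general class of diffusion channels with finitely many ports and positive background rate. It includes secrecy against an eavesdropper whose channel is known.
2. For networks of tubes with flow and degradation, we bound the capacity without an eavesdropper by a minimum-cost flow formula. The formula is exact for trees, for planar networks with the two kinds of ports on separate boundary arcs, and for generic parameters on every graph. In these cases the flow and the degradation do not enter it.
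3. For absorbing spheres in open space, we obtain the corresponding formula in terms of optimal assignments, provided that there are no ties.

The mechanism is as follows. At frequency $\omega$, the $k$-th singular value of the transfer matrix is roughly $\exp(-\ell_k\sqrt{\omega/2})$. Identification resolves amplitudes of order $T^{-1/2}$, so frequencies up to order $\ln^2T$ are useful. At those frequencies only the shortest routes matter, and routes that meet cancel in the minors of the matrix.

Several ideas are borrowed. Counting the signals of a linear filter by ellipsoid volumes goes back at least to Root [15]. Our decoder is a variant of the layered projection tests of [5–7]. Ratios of determinants are familiar from Gaussian MIMO wiretap channels [16]. The expansion of minors into disjoint paths is due to Talaska [18], following Fomin [19]. Shortest disjoint paths also describe the generic zeros at infinity of finite-dimensional linear systems [17], which is the closest analogue of Theorem 2 known to us.

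*Outline*: Section 2 gives the model and the results. Section 3 proves the coding theorem, and Section 4 proves the geometric formulas. Section 5 evaluates examples, and Section 6 concludes.

## 2 System Model and Main Results

A sender controls a set $\mathcal S$ of $p$ release sites. A finite set $\mathcal R$ of absorbing receivers is split into the legitimate receivers $\mathcal B$, which decode jointly, and the eavesdropper's receivers $\mathcal E$. The set $\mathcal E$ may be empty.

Let $h_{rj}(t)$ be the probability density for a molecule released at site $j$ at time $0$ to be absorbed by $r$ at time $t$. Thus $h\ge0$, $h(t)=0$ for $t<0$, and $\sum_r\int h_{rj}\le1$. The transfer matrix is $H(s)=\int_0^\infty e^{-st}h(t)\,dt$. A subscript $\mathcal K\subset\mathcal R$ selects rows, and $H_{IJ}$ is the submatrix with rows $I$ and columns $J$.

An input is a measurable vector of release rates $x:\mathbb R\to[0,A]^{\mathcal S}$ that vanishes outside $[0,T]$. The receivers observe independent Poisson processes with intensities

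$$\mu_r(t)=\beta+(h*x)_r(t),\qquad t\ge0 .$$

This law is exact when releases are Poisson and molecules move independently. As in [4], $\beta>0$ is the rate of background molecules. We have $\beta\le\mu_r\le\bar\mu:=\beta+pA$.

Let $W_{\mathcal B}(\cdot|x)$ be the law of the legitimate observation on $[0,T]$. Let $W_{\mathcal E}(\cdot|x)$ be the law of the eavesdropper's observation on $[0,\infty)$.

**Definition 1 (DI code).** A $(T,N,\lambda_1,\lambda_2,\delta)$ DI code consists of inputs $x_1,\dots,x_N$ and decoding events $\mathcal D_1,\dots,\mathcal D_N$ such that, for all $i\ne i'$,

$$W_{\mathcal B}(\mathcal D_i^c|x_i)\le\lambda_1,\qquad W_{\mathcal B}(\mathcal D_{i'}|x_i)\le\lambda_2,\qquad \mathrm{TV}\big(W_{\mathcal E}(\cdot|x_i),W_{\mathcal E}(\cdot|x_{i'})\big)\le\delta .$$

Here $\mathrm{TV}\in[0,1]$ is the total variation distance. The last condition is void if $\mathcal E=\emptyset$. With $N(T,\lambda_1,\lambda_2,\delta)$ the largest code size, the capacity is

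$$C^d_{ID}=\inf_{\lambda_1,\lambda_2,\delta>0}\ \liminf_{T\to\infty}\frac{\ln N(T,\lambda_1,\lambda_2,\delta)}{T\ln^3T}.$$

**Definition 2 (Diffusive channel).** The channel is *diffusive* if $F(z):=H(z^2)$ decays exponentially as $z\to+\infty$ and extends holomorphically, with at most polynomial growth, to a half-plane $\operatorname{Re}z>z_0>0$.

For $|I|=|J|$ and $\mathcal K\subset\mathcal R$, define

$$w(I,J)=-\limsup_{z\to+\infty}\frac{\ln|\det F_{IJ}(z)|}{z},\qquad w_k(\mathcal K)=\min_{\substack{I\subset\mathcal K,\ J\subset\mathcal S\\|I|=|J|=k}}w(I,J),$$

with $w_0=0$ and $\min\emptyset=\infty$. Summing over those $k\ge1$ for which $w_k(\mathcal K)<\infty$, put

$$\ell_k(\mathcal K)=w_k(\mathcal K)-w_{k-1}(\mathcal K),\qquad \Gamma(\mathcal K)=\frac1{12\pi}\sum_k\frac1{\ell_k(\mathcal K)^2}.\tag{1}$$

Section 3.1 shows that $0<\ell_1\le\ell_2\le\cdots$.

**Theorem 1.** *Let the channel be diffusive, and let $A,\beta>0$. For all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$ and all $\delta\in(0,1)$,*

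$$\lim_{T\to\infty}\frac{\ln N(T,\lambda_1,\lambda_2,\delta)}{T\ln^3T}=C^d_{ID}=\Gamma(\mathcal B\cup\mathcal E)-\Gamma(\mathcal E).$$

*In particular, $C^d_{ID}=\Gamma(\mathcal B)$ if there is no eavesdropper. The capacity is achieved by on-off keying (OOK) with $\lceil T^2\rceil$ equal slots.*

We evaluate $\Gamma$ for two kinds of media.

A *tube network* is a finite graph without loops or isolated vertices, in which $\mathcal S$ and $\mathcal R$ are disjoint sets of vertices. Half-infinite tubes may also be attached to vertices. Tube $e$ has length $L_e>0$, cross-section $\alpha_e>0$, diffusion coefficient $D_e>0$, flow velocity $v_e\in\mathbb R$ and degradation rate $\kappa_e\ge0$. The concentration in it obeys

$$\partial_t\rho=D_e\,\partial_l^2\rho-v_e\,\partial_l\rho-\kappa_e\rho .\tag{2}$$

The concentration is continuous at the vertices and vanishes at the receivers. At any other vertex, the outgoing fluxes $\alpha_e(v_e\rho-D_e\partial_l\rho)$ sum to the release rate, which is zero outside $\mathcal S$. The kernel $h_{rj}$ is the flux into $r$ after a unit release at $j$.

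Call $d_e=L_e/\sqrt{D_e}$ the *diffusion length* of $e$. A *$k$-linkage* to $\mathcal K$ is a family of $k$ vertex-disjoint simple paths from $\mathcal S$ to $\mathcal K$, none of which has a receiver as an inner vertex. Let $\hat w_k(\mathcal K)$ be the least total diffusion length of a $k$-linkage. Define $\hat\Gamma(\mathcal K)$ by (1) with $\hat w_k$ in place of $w_k$.

**Theorem 2.** *Every tube network is diffusive and satisfies $\Gamma(\mathcal K)\le\hat\Gamma(\mathcal K)$. In each of the following cases, $w_k(\mathcal K)=\hat w_k(\mathcal K)$ for all $k$, so that*

$$\Gamma(\mathcal K)=\frac1{12\pi}\sum_k\frac1{\big(\hat w_k(\mathcal K)-\hat w_{k-1}(\mathcal K)\big)^2}.$$

- *(a) Different sets of edges have different total diffusion lengths. This holds for almost all $(L_e)$.*
- *(b) The graph has no cycles.*
- *(c) The graph can be drawn in a disc without crossings, with $\mathcal S$ and $\mathcal K$ on two disjoint boundary arcs.*
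- *(d) The cross-sections $(\alpha_e)$ lie outside the zero set of a certain nonzero polynomial, which depends on the other parameters.*

The increments $\hat w_k-\hat w_{k-1}$ are the costs of the successive shortest augmenting paths of a minimum-cost flow with unit vertex capacities. They can be computed in polynomial time [21]. Section 5 shows that the inequality can be strict outside (a)–(d).

In an *open-space channel*, molecules diffuse in $\mathbb R^3$ with coefficient $D$, without flow or degradation. The receivers are disjoint closed balls, and the release sites are points outside them. Let $\sqrt D\,d_{rj}$ be the infimum of the lengths of curves from site $j$ to ball $r$ that avoid the other balls. Here $\hat w_k(\mathcal K)$ denotes the least cost of a matching of $k$ sites with $k$ balls of $\mathcal K$, for the costs $d_{rj}$.

**Theorem 3.** *Every open-space channel is diffusive and satisfies $w_k(\mathcal K)\ge\hat w_k(\mathcal K)$. Equality holds if some optimal $k$-matching is the only optimal matching between its own sites and its own balls.*

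**Corollary 1.** *For a tube network or open-space channel with one release site and $A,\beta>0$,*

$$C^d_{ID}=\frac1{12\pi}\max\left\{0,\ \frac1{\hat w_1(\mathcal B)^2}-\frac1{\hat w_1(\mathcal E)^2}\right\}.$$

## 3 Proof of Theorem 1

Throughout, $T$ is large, $\Lambda=\ln T$, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$. Constants do not depend on $T$ or on the codewords. We may assume $h\ne0$, and we write $w=w_1(\mathcal R)>0$.

Poisson processes with intensities $\mu,\mu'$ have Bhattacharyya coefficient $b=\exp(-\frac12\|\sqrt\mu-\sqrt{\mu'}\|^2)$, and $1-b\le\mathrm{TV}\le\sqrt{1-b^2}$. For intensities in $[\beta,\bar\mu]$ this gives

$$1-\exp\Big(-\frac{\|\mu-\mu'\|^2}{8\bar\mu}\Big)\le\mathrm{TV}\le\frac{\|\mu-\mu'\|}{2\sqrt\beta}.\tag{3}$$

The norm is the $L^2$ norm over the observed receivers and times. The case of an infinite horizon follows by a monotone limit.

### 3.1 The transfer matrix at high frequencies

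The rates $w(I,J)$ are defined on the real axis, whereas the frequency $\omega>0$ corresponds to $z=e^{\mathrm i\pi/4}\sqrt\omega$. A classical theorem connects the two. A set $X\subset[1,\infty)$ has *finite logarithmic measure* if $\int_Xdt/t<\infty$.

**Lemma 1 (Ahlfors–Heins [20]).** *Let $f\not\equiv0$ be holomorphic with $|f|\le1$ on $\operatorname{Re}z>z_0$. Let $w_f$ be the infimum of $-\ln|f(z)|/(\operatorname{Re}z-z_0)$ over this half-plane. On every ray running from the boundary line into the half-plane, $-\ln|f(z)|/\operatorname{Re}z\to w_f$ as $\operatorname{Re}z\to\infty$ outside a set of finite logarithmic measure.*

Apply the lemma to $f=\det F_{IJ}/(Cz^n)$, with $C$ and $n$ large, for each minor that is not identically zero. The real ray shows that $w_f=w(I,J)<\infty$. For the entries of $F$, the definition of $w_f$ gives

$$\|F(z)\|\le C'|z|^ne^{-w\operatorname{Re}z}.\tag{4}$$

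By the identity theorem and continuity, $F(z)=H(z^2)$ also holds on the ray $\arg z=\pi/4$, where $\operatorname{Re}z=\sqrt{\omega/2}$. Hence every such minor satisfies

$$\ln|\det H_{IJ}(\mathrm i\omega)|^2=-\big(w(I,J)+o(1)\big)\sqrt{2\omega}\tag{5}$$

as $\omega\to\infty$ outside a set $X$ of finite logarithmic measure.

Let $\pi_k$ be the product of the $k$ largest singular values of $H_{\mathcal K}(\mathrm i\omega)$. It agrees, up to constant factors, with the largest modulus of a $k\times k$ minor. Since $\pi_k^2\ge\pi_{k-1}\pi_{k+1}$, (5) gives $2w_k\le w_{k-1}+w_{k+1}$. So $w\le\ell_1(\mathcal K)\le\ell_2(\mathcal K)\le\cdots$, and

$$\max_{k\ge0}(k-w_ku)=\sum_k(1-\ell_ku)_+\qquad(u>0).$$

Using $\int_0^\infty(1-\ell u)_+u\,du=1/(6\ell^2)$, we obtain

$$\Gamma(\mathcal K)=\frac1{2\pi}\int_0^\infty\max_{k\ge0}\big(k-w_k(\mathcal K)u\big)\,u\,du .\tag{6}$$

The kernel $h$ may have a heavy tail, so we remove its low frequencies. Put $\omega_0=2(z_0+1)^2$. Fix a smooth even function $\psi$ with values in $[0,1]$, equal to $0$ for $|\omega|\le\omega_0$ and to $1$ for $|\omega|\ge\omega_0+1$. Let $g$ be the kernel with Fourier transform

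$$\hat g(\omega)=\psi(\omega)H(\mathrm i\omega).$$

By (4) and Cauchy's estimates, $g$ is a real Schwartz function. With $\Omega=18\Lambda^2/w^2$, (4) also gives

$$\|H(\mathrm i\omega)\|\le T^{-2}\qquad(|\omega|>\Omega).\tag{7}$$

**Lemma 2.** *Let $P=T+O(\sqrt T)$. Let $\mathcal V$ be the space of $\mathbb R^{\mathcal S}$-valued trigonometric polynomials with frequencies $\omega_n=2\pi n/P$ in one of the two sets $\{|\omega|\le\Omega\}$ or $\{\omega_0+2\le|\omega|\le\Omega\}$. Let $\gamma$ be a fixed real Schwartz matrix kernel with $\hat\gamma^*\hat\gamma=H_{\mathcal B}^*H_{\mathcal B}$ at all frequencies $|\omega|\ge\omega_0+1$. Define quadratic forms on $\mathcal V$ by*

$$Q_0(\phi)=\frac1T\int_0^P|\phi|^2+\int_0^P|g_{\mathcal E}*\phi|^2,\qquad Q_1(\phi)=\int_0^P|\gamma*\phi|^2 .$$

*Then $m:=\dim\mathcal V=O(T\Lambda^2)$, and*

$$\Delta:=\frac12\ln\frac{\det(Q_0+Q_1)}{\det Q_0}=\big(\Gamma(\mathcal R)-\Gamma(\mathcal E)+o(1)\big)T\Lambda^3 .$$

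*Proof.* The dimension is $p$ times the number of frequencies. After complexification, both forms are block diagonal in the Fourier basis. The $O(T)$ frequencies with $|\omega_n|<\omega_0+2$ contribute $O(T\Lambda)$ to $\Delta$. Any other frequency contributes $\frac12(\Phi_{\mathcal R}-\Phi_{\mathcal E})(\omega_n)$, where

$$\Phi_{\mathcal K}(\omega)=\ln\det\big(\mathrm{Id}+T\,H_{\mathcal K}(\mathrm i\omega)^*H_{\mathcal K}(\mathrm i\omega)\big).$$

This function is even and is $O(\Lambda)$. On $\omega\ge\omega_0+1$ it is $O(\sqrt T)$-Lipschitz, because the singular values are Lipschitz and $\sigma\mapsto\ln(1+T\sigma^2)$ is $\sqrt T$-Lipschitz. The frequencies are $O(1/T)$ apart, so

$$\frac12\sum_n\Phi_{\mathcal K}(\omega_n)=\frac P{2\pi}\int_0^\Omega\Phi_{\mathcal K}(\omega)\,d\omega+O(T\Lambda).\tag{8}$$

By the Cauchy–Binet formula,

$$e^{\Phi_{\mathcal K}(\omega)}=\sum_{k\ge0}T^k\sum_{\substack{I\subset\mathcal K,\ J\subset\mathcal S\\|I|=|J|=k}}|\det H_{IJ}(\mathrm i\omega)|^2 .$$

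Substitute $\omega=\Lambda^2u^2/2$ with $0<u\le6/w$. For fixed $\varepsilon>0$, the set of $u\in[\varepsilon,6/w]$ with $\omega\in X$ has measure tending to zero. Thus (5) shows that $\Phi_{\mathcal K}/\Lambda\to\max_k(k-w_k(\mathcal K)u)$, boundedly and in measure. The limit vanishes for $u\ge1/w$. Since $d\omega=\Lambda^2u\,du$, (6) shows that (8) equals $(\Gamma(\mathcal K)+o(1))T\Lambda^3$. ∎

### 3.2 Converse

Consider any code with $\lambda_1+\lambda_2<1$ and $\delta<1$, and put $f_i=x_i-x_1$. The legitimate output laws of two messages are at total variation distance at least $1-\lambda_1-\lambda_2$. By (3),

$$\|h_{\mathcal B}*(f_i-f_{i'})\|_2\ge2\sqrt\beta\,(1-\lambda_1-\lambda_2),\qquad\|h_{\mathcal E}*f_i\|_2^2\le8\bar\mu\ln\frac1{1-\delta}.\tag{9}$$

Let $\hat\gamma$ consist of the rows of $\hat g_{\mathcal B}$ and the $p$ rows of $(1-\psi)\mathrm{Id}$. Since $\|H(\mathrm i\omega)\|\le\sqrt p$, Plancherel's theorem gives, for every $f\in L^2$,

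$$\|h_{\mathcal B}*f\|_2\le\sqrt{1+p}\,\|\gamma*f\|_2,\qquad\|g_{\mathcal E}*f\|_2\le\|h_{\mathcal E}*f\|_2 .\tag{10}$$

Take $P=T+2\sqrt T$ and the first frequency set in Lemma 2. Let $f$ be supported in $[0,T]$, with coordinates bounded by $A$. Let $\phi\in\mathcal V$ be the truncated Fourier series of its $P$-periodization. For either kernel $\gamma'\in\{\gamma,g_{\mathcal E}\}$ we have

$$\Big(\int_0^P|\gamma'*\phi|^2\Big)^{1/2}=\|\gamma'*f\|_2+O(1/T).\tag{11}$$

Indeed, $\gamma'*f$ decays faster than any power of the distance from $[0,T]$, uniformly in $f$. Its norm therefore differs by $O(1/T)$ from the norm of its periodization on $[-\sqrt T,T+\sqrt T]$. By (7), removing the frequencies above $\Omega$ changes the latter by at most $T^{-2}\|f\|_2$.

Let $\phi_i$ correspond to $f_i$. Apply (11) to $f_i$ and to $f_i-f_{i'}=x_i-x_{i'}$. With (9) and (10), this gives constants $c_1,C_1>0$ such that

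$$Q_0(\phi_i)\le C_1^2,\qquad Q_1(\phi_i-\phi_{i'})\ge c_1^2\quad(i\ne i').$$

The ellipsoids $\phi_i+\{Q_0+Q_1<c_1^2/4\}$ are disjoint. All of them lie in $\{Q_0\le(C_1+c_1/2)^2\}$. Comparing volumes yields

$$\ln N\le\Delta+m\ln(1+2C_1/c_1).$$

Lemma 2 completes the converse.

### 3.3 Achievability

Pairwise separation alone does not give a DI code, because one test must reject all other messages. The next lemma supplies such tests. It extracts a layered structure like that of [5–7] from a given packing.

**Lemma 3.** *Let $R_0\ge4$, $R_k=2^{2^k-1}R_0$ and $k^*\ge1$. Let $\mathcal Y$ be a finite subset of a Euclidean space of dimension at most $m$, with all pairwise distances in $[R_0,R_{k^*}]$. There is a subset $\mathcal Y'$ with*

$$|\mathcal Y'|\ge|\mathcal Y|\,\big(7^m(1+R_{k^*}^2)\big)^{-k^*},$$

*and there are vectors $a_1(y),\dots,a_{k^*}(y)$ of norm at most $1$, such that all distinct $y,y'\in\mathcal Y'$ satisfy $\max_k\langle a_k(y),y-y'\rangle\ge R_0/8$.*

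*Proof.* For each $1\le k\le k^*$, choose a maximal $R_k$-separated set of centres in $\mathcal Y$. Assign to each $y$ a centre $c_k(y)$ within distance $R_k$, and put $a_k(y)=(y-c_k(y))/R_k$.

By comparison of volumes, a ball of radius $3R_k$ contains at most $7^m$ centres. We can thus colour the centres greedily with $7^m$ colours, so that distinct centres of one colour are more than $3R_k$ apart. Label $y$ by the colours of its centres and by the integers $\lfloor\|y-c_k(y)\|^2\rfloor$. Let $\mathcal Y'$ be the largest class with a common label. It has the stated size.

For distinct $y,y'\in\mathcal Y'$, choose $k$ with $R_{k-1}\le\|y-y'\|\le R_k$. Their $k$-th centres have the same colour and are at most $3R_k$ apart, so both equal one point $c$. As $R_{k-1}^2=R_0R_k/2$,

$$2\langle y-c,y-y'\rangle=\|y-y'\|^2+\|y-c\|^2-\|y'-c\|^2\ge\frac{R_0R_k}2-1\ge\frac{R_0R_k}4 .$$

Dividing by $2R_k$ proves the lemma. ∎

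**Packing.** Take $P=T-2\sqrt T$, $\gamma=g_{\mathcal B}$ and the second frequency set in Lemma 2. Call $\phi\in\mathcal V$ *good* if

$$Q_0(\phi)\le4/\Lambda^2\qquad\text{and}\qquad\max_{j,t}|\phi_j(t)|\le A/2 .$$

Choose a basis $e_1,\dots,e_m$ that is orthonormal for $Q_0$ and orthogonal for $Q_1$. With $q_k=Q_1(e_k)$ we have $e^{2\Delta}=\prod_k(1+q_k)$. Let

$$\phi=\frac1{\Lambda\sqrt m}\sum_k\xi_ke_k,$$

where the $\xi_k$ are independent standard normal variables.

This $\phi$ is good with probability at least $1/2$. The first condition has probability at least $3/4$, by Markov's inequality. For the second, the Cauchy–Schwarz inequality for Fourier coefficients gives $\varphi_j(t)^2\le(mT/P)\,Q_0(\varphi)$ for all $\varphi\in\mathcal V$. Hence $\sum_ke_{k,j}(t)^2\le2m$, and $\phi_j(t)$ has variance at most $2/\Lambda^2$. It exceeds $A/4$ in modulus with probability at most $2e^{-A^2\Lambda^2/64}$. By Bernstein's inequality $\|\phi_j'\|_\infty\le\Omega\|\phi_j\|_\infty$, the supremum is at most twice the maximum over a grid of spacing at most $1/\Omega$. A union bound over $O(T\Lambda^2)$ grid points shows that the second condition fails with probability $o(1)$.

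For any fixed $\varphi\in\mathcal V$,

$$\begin{aligned}\Pr\big[Q_1(\phi-\varphi)\le\Lambda^2\big]&\overset{(a)}\le e^{m/2}\,\mathbb E\exp\Big(-\frac{m\,Q_1(\phi-\varphi)}{2\Lambda^2}\Big)\\&\overset{(b)}\le e^{m/2}\prod_k(1+q_k\Lambda^{-4})^{-1/2}\le e^{m/2}\Lambda^{2m}e^{-\Delta}.\end{aligned}$$

Here $(a)$ is Markov's inequality. Step $(b)$ uses $\mathbb E\,e^{-\theta(\xi-c)^2/2}\le(1+\theta)^{-1/2}$ for $\theta\ge0$ and real $c$.

Choose a maximal family of good polynomials that is $\Lambda$-separated in the seminorm $\sqrt{Q_1}$. The balls of radius $\Lambda$ around them cover the good set. The family therefore has at least $\frac12e^{-m/2}\Lambda^{-2m}e^\Delta$ members.

Let $I_T=[\sqrt T,T-\sqrt T]$, an interval of length $P$. Map each member $\phi$ to

$$y=(g_{\mathcal B}*\phi)|_{I_T}\in L^2(I_T;\mathbb R^{\mathcal B}).$$

The images lie in a space of dimension at most $m$, and their distances lie between $\Lambda$ and $O(\sqrt T)$. Apply Lemma 3 with $R_0=\Lambda$ and the least admissible $k^*$. Then $k^*=O(\ln\Lambda)$ and $\ln R_{k^*}=O(\Lambda)$. We obtain a message set $\mathcal Y'$ with

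$$\ln|\mathcal Y'|\ge\Delta-O(T\Lambda^2\ln\Lambda).\tag{12}$$

**Encoding.** Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[0,T]$ and equal to $1$ on $I_T$, with $k$-th derivative $O(T^{-k/2})$ for each fixed $k$. Let $x^\circ$ equal $A/2$ at every site throughout $[0,T]$. For a good $\phi$, the function $x=x^\circ+\chi\phi$ is an admissible input. We claim that

$$\|h*(\chi\phi)-\chi\,(g*\phi)\|_2=O(T^{-1/4}).\tag{13}$$

First, the Fourier transform of $h-g$ is bounded and supported in $|\omega|\le\omega_0+1$. All frequencies of $\phi$ are at distance at least $1$ from this interval. On it, the Fourier transform of $\chi\phi$ is therefore $O(m\|\chi^{(7)}\|_1)=O(mT^{-3})$. So $\|(h-g)*(\chi\phi)\|_2=O(1/T)$. Second, Minkowski's inequality gives

$$\|g*(\chi\phi)-\chi\,(g*\phi)\|_2\le\sup_t|\phi(t)|\;\|\chi'\|_2\int|\tau|\,\|g(\tau)\|\,d\tau=O(T^{-1/4}).$$

This proves (13).

To obtain OOK, use first-order sigma-delta modulation on $\lceil T^2\rceil$ equal slots. Write $\tilde x$ for the on-off input and $U(t)=\int_0^t(x-\tilde x)$. Site $j$ releases at rate $A$ during a slot if $U_j\ge0$ at its start, and is silent otherwise. By induction, $|U_j(t)|\le A/T$ for all $t$. The Fourier transform of $x-\tilde x$ is

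$$U(T)e^{-\mathrm i\omega T}+\mathrm i\omega\,\widehat{U1_{[0,T]}}(\omega).$$

Since $H(\mathrm i\omega)$ is square integrable and $\omega H(\mathrm i\omega)$ is bounded, $\|h*(x-\tilde x)\|_2=O(T^{-1/2})$.

The codeword $x_y$ of message $y$ is this $\tilde x$. By (13), uniformly in $y$,

$$\|h_{\mathcal B}*(x_y-x^\circ)-y\|_{L^2(I_T)}=O(T^{-1/4}),\tag{14}$$

$$\|h_{\mathcal E}*(x_y-x^\circ)\|_2\le\sqrt{2Q_0(\phi)}+O(T^{-1/4})=O(1/\Lambda).\tag{15}$$

In (15) we used that two periods cover $[0,T]$. By (3) and (15), the code has $\delta=O(1/\Lambda)$.

**Decoding.** Let $\mu^\circ=\beta+h*x^\circ$, and let $Y_r$ be the counting process at receiver $r$. To test message $y$, compute

$$Z_k=\sum_{r\in\mathcal B}\int_{I_T}a_k(y)_r(t)\,\big(dY_r(t)-\mu_r^\circ(t)\,dt\big)-\langle a_k(y),y\rangle .$$

Accept if $|Z_k|\le\Lambda/16$ for all $k\le k^*$.

When $y'$ is sent, $Z_k$ has variance at most $\bar\mu$. By (14), its mean is $\langle a_k(y),y'-y\rangle+o(1)$. If $y'=y$, Chebyshev's inequality and a union bound give a Type I error of $O(k^*/\Lambda^2)$. If $y'\ne y$, Lemma 3 provides a $k$ for which the mean is at most $-\Lambda/8+o(1)$. The Type II error is then $O(1/\Lambda^2)$.

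Thus $\lambda_1$, $\lambda_2$ and $\delta$ all tend to zero. Together with (12) and Lemma 2, this proves Theorem 1. ∎

## 4 Proofs of Theorems 2 and 3

### 4.1 Tube networks

We first write $F$ as a sum over walks. Take the Laplace transform of (2) at $s=z^2$, with $z$ real and large. Let $v_{e,b}$ be the velocity in tube $e$ directed away from its endpoint $b$. Put

$$\theta_{e,b}=\frac{v_{e,b}L_e}{2D_e},\qquad\zeta_e=z\sqrt{1+\frac{\kappa_e+v_e^2/(4D_e)}{z^2}} .$$

On an edge from $b$ (at $l=0$) to $b'$, the transformed concentration is

$$\rho(l)=e^{v_{e,b}l/(2D_e)}\,\frac{\rho_b\sinh\big(\zeta_e(L_e-l)/\sqrt{D_e}\big)+\rho_{b'}e^{-\theta_{e,b}}\sinh\big(\zeta_el/\sqrt{D_e}\big)}{\sinh(\zeta_ed_e)} .$$

Since $\theta_{e,b'}=-\theta_{e,b}$, the flux from $b$ into $e$ is

$$\alpha_e\Big(\frac{v_{e,b}}2+\sqrt{D_e}\,\zeta_e\coth(\zeta_ed_e)\Big)\rho_b-\frac{\alpha_e\sqrt{D_e}\,\zeta_e\,e^{\theta_{e,b'}}}{\sinh(\zeta_ed_e)}\,\rho_{b'} .\tag{16}$$

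For a half-infinite tube, the decaying solution gives the same expression with $\coth$ replaced by $1$ and without the last term.

Let $M_b$ be the sum of the coefficients of $\rho_b$ in (16) over all tubes at $b$. Form a directed graph with an arc $(e,b)$ leaving $b$ for every finite edge $e$ and each of its endpoints $b\notin\mathcal R$. Give this arc the weight

$$\mathrm{wt}(e,b)=\frac{\alpha_e\sqrt{D_e}\,\zeta_e\,e^{\theta_{e,b}}}{M_b\sinh(\zeta_ed_e)} .$$

With $n_b=M_b\rho_b$, the flux balance at $b'\notin\mathcal R$ after a unit release at $j$ reads

$$n_{b'}=1_{\{b'=j\}}+\sum_{(e,b)\text{ entering }b'}\mathrm{wt}(e,b)\,n_b .\tag{17}$$

For $b'\in\mathcal R$, the sum on the right is the absorbed flux $F_{b'j}(z)$.

We have $\zeta_e=z+O(1/|z|)$. So the weights are holomorphic for large $\operatorname{Re}z$, and, uniformly as $\operatorname{Re}z\to\infty$,

$$\mathrm{wt}(e,b)=\big(c(e,b)+o(1)\big)e^{-d_ez},\qquad c(e,b)=\frac{2\alpha_e\sqrt{D_e}\,e^{\theta_{e,b}}}{\sum_{e'\ni b}\alpha_{e'}\sqrt{D_{e'}}}>0 .\tag{18}$$

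The Neumann series for (17) therefore converges absolutely and uniformly on a half-plane. It expresses $F_{rj}$ as the total weight of all walks from $j$ to $r$. This sum is holomorphic, bounded and exponentially decaying, so the channel is diffusive.

Talaska's formula [18, Theorem 2.5] gives the minors of such a walk matrix:

$$\det F_{IJ}=\frac{\sum_{(\Pi,\mathcal C)}\operatorname{sgn}(\Pi)(-1)^{|\mathcal C|}\,\mathrm{wt}(\Pi)\,\mathrm{wt}(\mathcal C)}{\sum_{\mathcal C}(-1)^{|\mathcal C|}\,\mathrm{wt}(\mathcal C)} .$$

Here $\Pi$ runs over the linkages from $J$ onto $I$, and $\operatorname{sgn}(\Pi)$ is the sign of the induced bijection. The family $\mathcal C$ runs over all collections of vertex-disjoint simple directed cycles, including the empty one. In the numerator, $\mathcal C$ must be disjoint from $\Pi$. Weights multiply along arcs.

Both sums are finite, and every nonempty $\mathcal C$ has weight $o(1)$. Let $d(\Pi)$ be the total diffusion length of $\Pi$, and let $c(\Pi)$ be the product of its constants in (18). Then

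$$\det F_{IJ}(z)=\sum_\Pi\operatorname{sgn}(\Pi)\big(c(\Pi)+o(1)\big)e^{-d(\Pi)z}.\tag{19}$$

It follows that $w_k(\mathcal K)\ge\hat w_k(\mathcal K)$, with both infinite if there is no $k$-linkage.

Otherwise, fix a shortest $k$-linkage $\Pi_0$, with endpoint sets $J$ and $I$. By (19), $w_k=\hat w_k$ holds provided that

$$\Sigma_k:=\sum_{\Pi:J\to I,\ d(\Pi)=\hat w_k}\operatorname{sgn}(\Pi)\,c(\Pi)\ne0 .$$

We check this in the four cases. Note that a linkage from $J$ onto $I$ is determined by its edge set.

*(a)* The sum has only one term.

*(b)* The edge set of a linkage has odd degree exactly at $I\cup J$. The symmetric difference of two such sets has only even degrees, so in a forest it is empty. Again there is one term.

*(c)* Disjoint paths between two boundary arcs of a disc preserve the order of their endpoints. All terms have the same sign.

*(d)* The sum $\Sigma_k$ is a rational function of the cross-sections, and it suffices to show that it is not identically zero. Set $\alpha_e\sqrt{D_e}=1$ on the edges of $\Pi_0$ and $\alpha_e\sqrt{D_e}=\varepsilon$ on all other tubes. As $\varepsilon\to0$, $c(\Pi_0)$ has a positive limit.

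Any other $\Pi$ contains a path that differs from the path of $\Pi_0$ with the same starting site. At the first vertex $b$ where they part, it takes an edge $e$ outside $\Pi_0$. Then $c(e,b)=O(\varepsilon)$, and all other factors are bounded, so $c(\Pi)\to0$. Hence $\Sigma_k\ne0$ for small $\varepsilon$. The product of the numerators of the $\Sigma_k$ is the required polynomial.

Finally, $\hat w_k$ does not depend on the cross-sections. By (d), formula (6) therefore also holds with $\hat\Gamma$ and $\hat w_k$. The inequality $w_k\ge\hat w_k$ then gives $\Gamma\le\hat\Gamma$ for every network. This proves Theorem 2. ∎

### 4.2 Open space

Let $\tau$ be the absorption time, and let $u_z(\cdot)=\mathbb E_{\,\cdot}[e^{-z^2\tau};\text{ absorbed by }r]$ as a function of the starting point. Then $F_{rj}(z)$ is the value of $u_z$ at site $j$. For real $z>0$, $u_z$ is the decaying solution of $D\nabla^2u=z^2u$ outside the balls, with boundary value $1$ on ball $r$ and $0$ on the others.

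Choose a smooth compactly supported function $\eta$, equal to $1$ near ball $r$ and to $0$ near the other balls. Let $\mathcal L$ be the nonnegative self-adjoint operator $-D\nabla^2$ on the exterior domain, with Dirichlet conditions. Then

$$u_z=\eta-(z^2+\mathcal L)^{-1}(z^2\eta-D\nabla^2\eta).$$

For $t\ge0$ we have $|z^2+t|=|z+\mathrm i\sqrt t|\,|z-\mathrm i\sqrt t|\ge(\operatorname{Re}z)^2$. By the spectral theorem, $u_z$ and $D\nabla^2u_z=z^2u_z$ extend holomorphically to $\operatorname{Re}z>1$, with $L^2$ norms $O(|z|^4)$. In three dimensions, interior elliptic regularity and the Sobolev embedding bound the value at an interior point by these two norms. So $F_{rj}$ is holomorphic and $O(|z|^4)$ on that half-plane.

Let $G(t)$ be the probability of absorption by $r$ before time $t$, starting from site $j$. Schilder's theorem [22, Theorem 5.2.3] says that the rescaled Brownian path $(X_{t\sigma})_{0\le\sigma\le1}$ obeys a large deviation principle as $t\to0$, with speed $1/t$ and rate $\frac1{4D}\int_0^1|\dot X|^2$. It yields the Varadhan-type estimate (compare [23])

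$$t\ln G(t)\to-d_{rj}^2/4\qquad(t\to0).\tag{20}$$

For the lower bound, use the open set of paths that enter the interior of ball $r$ before touching another ball. For the upper bound, use the closed set of paths that reach ball $r$ without having entered the interior of another. The balls are disjoint and closed, so a path of the second kind can be pushed slightly off the other balls and extended into ball $r$. Both sets thus have the same infimum of lengths, namely $\sqrt D\,d_{rj}$.

Now $F_{rj}(z)=z^2\int_0^\infty e^{-z^2t}G(t)\,dt$ and $\min_t\big(z^2t+d^2/(4t)\big)=dz$. Laplace's method and (20) give

$$F_{rj}(z)=e^{-(d_{rj}+o(1))z}\qquad(z\to+\infty).$$

Hence the channel is diffusive. The densities $h_{rj}$ exist because their Fourier transforms are integrable, by (4).

In the Leibniz expansion of $\det F_{IJ}$, a matching of cost $d$ contributes $\pm e^{-(d+o(1))z}$. This gives $w_k\ge\hat w_k$. A unique cheapest matching dominates all other terms and gives equality. This proves Theorem 3. ∎

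For Corollary 1, only $k=1$ occurs. All signs in $\Sigma_1$ are positive, and a matching between one site and one ball is unique. So $w_1=\hat w_1$ in both media, and Theorem 1 gives the formula. ∎

## 5 Numerical Results

Table 1 evaluates the formulas; no simulation is involved. We use the coefficient $D=4\times10^{-9}\,\mathrm{m^2/s}$ of [1] in every tube. Lengths are multiples of the distance $L_R=40\,\mu\mathrm m$ used there, and the $\ell_k$ are in units of $L_R/\sqrt D$.

**Table 1.** Capacities of small tube networks.

| Network | $(\ell_k)$ | $C^d_{ID}$ in $\mathrm s^{-1}$ |
|---|---|---|
| Line with one site and one receiver | $(1)$ | $0.0663$ |
| Star | $(2)$ | $0.0166$ |
| H-shaped tree | $(3,5)$ | $0.0100$ |
| Ring, unbalanced | $(1,1)$ | $0.1326$ |
| Ring, balanced | $(1)$ | $0.0663$ |
| Line with an eavesdropper | $(1,2)$ for $\mathcal R$, $(1)$ for $\mathcal E$ | $0.0166$ |

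**Star.** Any positive numbers of sites and receivers are joined to one hub by tubes of length $1$. No two paths are disjoint, so additional ports do not increase the capacity.

**H-shaped tree.** The tubes $j_1b_1$, $b_1b_2$ and $b_2r_2$ have length $1$, and the tubes $b_1r_1$ and $j_2b_2$ have length $3$. Then $\hat w_1=3$ and $\hat w_2=8$, so $\sum_k\ell_k^{-2}=34/225$. This exceeds the value $1/9$ of the shortest path alone and the value $1/8$ of two independent links of length $4$. In (6), the two disjoint paths determine the integrand at lower frequencies, and the shortest path determines it at higher ones.

**Ring.** The vertices $j_1,r_1,j_2,r_2$ form a cycle of unit tubes, without flow or degradation. Then $F_{rj}=\alpha_{rj}/\big((\alpha_{1j}+\alpha_{2j})\cosh z\big)$. The determinant vanishes exactly in the balanced case $\alpha_{11}\alpha_{22}=\alpha_{12}\alpha_{21}$, where the capacity is halved. So equality in Theorem 2 needs some hypothesis, and the capacity is discontinuous in the cross-sections.

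**Line with an eavesdropper.** A legitimate receiver, a site $j_1$, the eavesdropper and a site $j_2$ lie in this order, with gaps $2,1,1$. With $j_1$ alone, the capacity is zero by Corollary 1. No molecule from $j_2$ can reach the legitimate receiver. Nevertheless, using $j_2$ to cancel the eavesdropper's signal raises the capacity to the full value $\Gamma(\mathcal B)$.

## 6 Discussion and Conclusion

We have determined the DI capacity of diffusive channels with finitely many ports, full ISI and a positive background rate, with or without an eavesdropper. For generic tube networks it depends only on the graph, the ports and the diffusion lengths. The number of useful modes is the number of vertex-disjoint paths, and each mode is weighted by the inverse square of an augmenting path length.

Diffusion also permits secrecy without randomization. On a memoryless Poisson wiretap channel with fixed positive gains and background, (3) confines the codewords to a ball of bounded radius while keeping them a constant distance apart. Hence $\ln N=O(n)$, and the super-exponential growth is lost. With diffusion, it survives whenever $\Gamma(\mathcal B\cup\mathcal E)>\Gamma(\mathcal E)$.

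The results are first-order asymptotics. The relative loss allowed by (12) is of order $\ln\ln T/\ln T$, so they do not predict the performance of short codes. The codes require exact knowledge of the medium and increasingly fine timing, and the converse uses $\beta>0$. The case $\beta=0$, uncertain media and efficient constructions are not treated here.
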